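# How Much of Scaffold's Bias Can Be Removed? The Optimal Bias of Constant-Step Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** With stochastic gradients, $N$ clients and a constant step size $\gamma$, Scaffold converges geometrically to a stationary distribution whose mean misses the solution by a term of order $\gamma/N$. Mangold et al. (2025), who identified this bias, asked for methods that remove it. We show that no stochastic gradient method can remove it while converging geometrically, even on analytic objectives. We then determine the smallest possible bias. For constant-step methods with linear speed-up, it is of order $(\gamma/N)^{s/2}$ when the gradient has $s$ bounded derivatives. A new federated algorithm attains this rate on heterogeneous clients, with constants independent of the dimension and of the condition number. For analytic objectives with Gaussian noise, the optimal bias is $\exp(-\Theta(\sqrt{N/\gamma}))$. The obstruction also applies to each fixed objective: reducing the bias to a given order forces the objective to have the corresponding smoothness.

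## 1 Introduction

We consider $N$ clients that jointly look for

$$\theta^\star=\arg\min_{\theta\in\mathbb R^d} f(\theta),\qquad f=\frac1N\sum_{c=1}^N f_c,\qquad f_c(\theta)=\mathbb E[F_c^{Z}(\theta)],$$

where client $c$ draws independent samples $Z$ from its own distribution.

Scaffold (Karimireddy et al., 2020) performs $H$ local steps of size $\gamma$ per round and corrects client drift with control variates. Mangold et al. (2025) studied it as a Markov chain and found three properties. The chain approaches its stationary law at a geometric rate of order $\gamma\mu H$ per round, where $\mu$ is the strong convexity constant. Its variance is of order $\gamma/N$, up to higher-order terms, which is the *linear speed-up*. Its stationary mean, however, is not $\theta^\star$. They close their paper by proposing the design of methods without this residual bias.

The bias matters because averaging, over rounds or over independent runs, reduces the variance and leaves the mean unchanged. Existing work expands the bias of particular algorithms and cancels its first terms by extrapolation. To our knowledge, it was not known how far any such approach can go.

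We answer this question. The answer is expressed through

$$\delta=\sqrt{\frac{\gamma\sigma^2}{\mu N}},\tag{1}$$

the size of the stationary fluctuations under linear speed-up, where $\sigma^2$ is the noise variance. A method that forgets its past as fast as Scaffold cannot follow oscillations of $\nabla f$ on scales much finer than $\delta$. Everything coarser can be corrected. Table 1 compares our results with earlier ones.

**Table 1.** Stationary bias when $\nabla f$ has $s$ bounded derivatives.

| | Setting | Bias | Matching lower bound over methods |
|---|---|---|---|
| Scaffold (Mangold et al., 2025) | $s=3$ | $O(\gamma/N+\gamma^2H+\gamma^{3/2})$ | no |
| Scaffold (Tang & Peng, 2026) | $s=4$, common objective | terms in $\gamma/N$ and $\gamma^2H$ | no |
| Extrapolated SGD (Sheshukova et al., 2025) | $s=3$, $N=1$ | $O(\gamma^{3/2})$ | no |
| Extrapolated SGD (Dieuleveut et al., 2020) | $s=4$, $N=1$ | $O(\gamma^2)$ | no |
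| **This paper** | any $s\ge2$ | $\Theta((\gamma/N)^{s/2})$ | yes |
| **This paper** | analytic, Gaussian noise | $\exp(-\Theta(\sqrt{N/\gamma}))$ | yes |

Our contributions are as follows.

- **The bias cannot be removed.** Every geometrically converging stochastic gradient method is biased on some analytic problem (Theorem 4.2). Even with access to entire sample functions, zero bias is impossible on the linear perturbations of *any* non-analytic objective (Theorem 4.1).
- **Smoothness sets a floor.** Every constant-step method has worst-case bias at least of order $\delta^s$ (Theorem 4.3). Up to a logarithmic factor, which we show is necessary, this holds for every method whose mean converges geometrically. In particular, Scaffold's $\gamma/N$ term is unavoidable when only the third derivative of $f$ is bounded.
- **The floor is attained.** We construct a federated algorithm with geometric convergence, linear speed-up for every $N$, and bias $O(\delta^s)$ (Theorem 5.1). Its bias has no client-independent term. A second method attains the analytic rate (Theorem 5.2).

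**Notations.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|Y\|_p=\mathbb E^{1/p}\|Y\|^p$ for random vectors, and $\|\cdot\|_\infty$ for the supremum norm of a function. The Wasserstein and total variation distances are $W_2$ and $\mathrm{TV}$. Positive constants $c_s,C_s$ depend only on $s$ and may change from line to line.

## 2 Federated Learning with a Constant Step Size

Throughout, $L\ge3\mu$, $\gamma HL\le1$, and $\lambda=\gamma\mu H/8$.

**Assumptions.** Smoothness is measured by an order $s\in[2,\infty]$ and a length $r>0$.

**A1 (Regularity).** The function $f$ belongs to the class $\mathcal F_s$. This means that $\mu I\preceq\nabla^2f\preceq LI$ and that, for every finite $q\in[2,s]$, with $k=\lceil q\rceil$,
$$\|\nabla^kf(x)-\nabla^kf(y)\|\le k!\,\mu\, r^{1-q}\,\|x-y\|^{q-k+1}.$$

For integer $s$, this amounts to $\|\nabla^{k+1}f\|\le k!\,\mu r^{1-k}$ for $2\le k\le s$. The third- and fourth-derivative assumptions of Mangold et al. (2025) correspond to $s=2$ and $s=3$. Functions in $\mathcal F_\infty$ are analytic.

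**A2 (Noise).** The noise $\varepsilon_c(\theta)=\nabla F_c^Z(\theta)-\nabla f_c(\theta)$ is centered and satisfies
$$\|\varepsilon_c(\theta^\star)\|_s\le\sigma,\qquad\|\varepsilon_c(\theta)-\varepsilon_c(\theta')\|_s^2\le\beta\|\theta-\theta'\|^2.$$

The second condition holds with $\beta=4L^2$ if the sample functions are $L$-smooth. We make no assumption on heterogeneity.

The lower bounds use only very simple instances. In a **Gaussian problem**, all clients have $F_c^Z(\theta)=f(\theta)-\langle Z,\theta\rangle$ with $Z\sim\mathcal N(0,\sigma^2I/d)$. Then A2 holds with $\beta=0$ and with $\sqrt s\,\sigma$ in place of $\sigma$. We let $\mathcal P_s$ be the set of Gaussian problems with $d=1$, $f\in\mathcal F_s$ and $|\theta^\star|\le2r$.

**Methods.** A *method* receives $NH$ fresh sample functions per round. After round $t$ it outputs $\theta^t$, an arbitrary randomized function of everything received so far. Memory, computation and communication are unrestricted. A *gradient method* uses each sample only to evaluate $\nabla F_c^Z$ at one adaptively chosen point of $\mathbb R^d$.

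In the next two definitions, $A\ge1$ is a constant. The parameter $\gamma$ only specifies the rate $\lambda$ and the scale $\delta$, and need not appear in the update rule.

**Definition 2.1.** A method is *geometric* on a family of problems if, for each problem $f$ in the family, there is a vector $m(f)$ such that, for all $t$,
$$\|\theta^t\|_2\le Ar,\qquad\|\mathbb E\theta^t-m(f)\|\le Ar\,e^{-\lambda t}.$$

The **bias** is $\|m(f)-\theta^\star\|$. A fixed linear combination of geometric methods is geometric, with the total budget and the slowest rate. The definition therefore covers extrapolation of any fixed order, including versions that share samples between chains.

**Definition 2.2.** A gradient method is a *constant-step method* on $\mathcal P_s$ if it updates a state $X^t$, which contains $\theta^t$, by the same rule in every round, and has a stationary law $\pi_f$ on each problem. We write $m(f)$ for the mean of $\theta$ under $\pi_f$, and $\pi_p$ for the stationary law on the quadratic $\mu\theta^2-2\mu p\theta$. We require three properties.

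- **(C1) Linear speed-up.** Under $\pi_p$, the variance of $\theta$ is at most $A^2\delta^2$.
- **(C2) Tracking.** If the method starts from $\pi_f$ and runs on $\tilde f$, then, for $t\ge1$,
$$|\mathbb E\theta^t-m(\tilde f)|\le Ae^{-\lambda t}\,\|\nabla f-\nabla\tilde f\|_\infty/\mu.$$
- **(C3) No hidden smaller step.** $\mathrm{TV}(\pi_p,\pi_{p'})\le A|p-p'|/\delta$.

Condition (C3) says that the state does not locate the solution much more accurately than $\delta$. It excludes methods that run a chain with a much smaller step in the background.

**Scaffold.** In round $t$, client $c$ starts from $\theta^t$ and performs $H$ updates $\theta_c\leftarrow\theta_c-\gamma(\nabla F_c^Z(\theta_c)+\xi_c)$. The server sets $\theta^{t+1}$ to the average of the results. The control variates, which sum to zero, become $\xi_c+(\theta_c-\theta^{t+1})/(\gamma H)$.

**Lemma 2.3.** *Let $\gamma\le1/(4L)$, $\gamma H(L+\mu)\le1$ and $\gamma\sigma^2\le\mu r^2$. Then Scaffold, initialized at zero, satisfies Definitions 2.1 and 2.2 on $\mathcal P_s$ with an absolute constant $A$.*

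The proof is in Appendix A.

## 3 Related Work

**Bias of constant-step methods.** Dieuleveut et al. (2020) expanded the stationary mean of SGD and reduced the bias by Richardson–Romberg extrapolation. Sheshukova et al. (2025) gave non-asymptotic bounds for this procedure. Expansions are known for FedAvg (Mangold et al., 2024) and Scaffold (Mangold et al., 2025), and Tang & Peng (2026) computed the client-independent term for both. These results concern specific algorithms. Our lower bounds show that the exponents $3/2$ and $2$ in Table 1 cannot be improved under the corresponding smoothness.

**Other sampling models.** Multilevel Monte Carlo gives unbiased or nearly unbiased estimates of a minimizer (Blanchet et al., 2019; Asi et al., 2021). Its cost is controlled in expectation and is heavy-tailed, whereas we fix the budget of each round. Reshuffling reduces the bias on finite sums (Emmanouilidis et al., 2026), where samples are not independent.

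**Statistical tools.** Obstructions to unbiased estimation of nonsmooth functionals are classical (Liu & Brown, 1993; Hirano & Porter, 2012). Theorem 4.1 is modeled on results for Bernoulli factories, where the speed of simulation reflects analyticity or Hölder regularity (Nacu & Peres, 2005; Holtz et al., 2011). Theorem 4.3 uses a second-order information inequality in the spirit of Bhattacharyya (1946). Our algorithms use the generalized jackknife (Schucany et al., 1971) and deconvolution kernels (Stefanski & Carroll, 1990). Trading variance for a logarithmic gain in resolution is familiar from Lepski et al. (1999). The additional difficulty here is that the objective is unknown and is observed at adaptively chosen points.

## 4 Lower Bounds on the Bias

We first show that a small bias forces a given objective to be smooth. We then give a quantitative bound for all geometric methods, and sharpen it for constant-step methods.

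### 4.1 Small Bias Requires Regularity

Fix $f\in C^2(\mathbb R^d)$ with $\mu I\preceq\nabla^2f\preceq LI$, and an open ball $U$. Consider the Gaussian problems $f-2\mu\langle p,\cdot\rangle$ for $p\in U$, with solutions $\theta^\star(p)$. The method may know $f$, so that only $p$ is unknown.

**Theorem 4.1.**

*(a) For every method that is geometric on this family, the limit $m$ is a real-analytic function of $p$. If the bias vanishes on $U$, then $f$ is real-analytic on $\theta^\star(U)$.*

*(b) Let $1<s<\infty$. Suppose that, for every large $i$, some geometric method with $\delta=2^{-i}$ has bias at most $B\delta^s$ on $U$, where $A$ and $B$ do not depend on $i$. Then $\nabla f$ is locally of Hölder class $C^q$ on $\theta^\star(U)$ for every $q<s$.*

The proof is in Appendix B.1. The dependence of the bias on smoothness is thus a property of each objective, and not only of a worst-case construction.

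### 4.2 A Bound for Every Geometric Method

**Theorem 4.2.**

*(a) Let $s<\infty$ and $\delta\le r/3$. Every method that is geometric on $\mathcal P_s$ has, on some problem in $\mathcal P_s$, bias at least*
$$c_s\,r\left(\frac{\delta}{r\log(Ar/\delta)}\right)^s.$$

*(b) Every gradient method that is geometric on $\mathcal P_\infty$ has nonzero bias on some problem in $\mathcal P_\infty$.*

The proof is in Appendix B.2. The hard instances add a small, fast oscillation to the gradient of a quadratic. As the linear term varies, the solution oscillates too. The mean output is an entire function of the linear term with controlled growth, and Jensen's formula limits how often such a function can oscillate.

### 4.3 A Sharp Bound for Constant-Step Methods

**Theorem 4.3.** *Let $\delta\le r$. There is a constant $M$, depending only on $A$, such that every constant-step method has, on some problem in $\mathcal P_s$, bias at least*
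$$\frac r{32}\Big(\frac{\delta}{Mr}\Big)^s\quad\text{if }s<\infty,\qquad\qquad\frac r{32}\,e^{-Mr/\delta}\quad\text{if }s=\infty.$$

The proof is in Appendix B.3. For $s=2$, let $Q=2\mu/r$ be the bound on the third derivative. The lower bound is then of order $Q\gamma\sigma^2/(\mu^2N)$. This is the order of the leading term that Mangold et al. (2025, Theorem 5.3) found for Scaffold.

## 5 Methods with Optimal Bias

### 5.1 Finite Smoothness

Let $k=\lceil s\rceil$. We run one chain at each node of a complete $k$-ary tree of height $k-2$. The leaves perform minibatch SGD. An internal node uses $k-1$ independent children to estimate the gradient *at their common mean*. It uses its remaining child as an independent point at which to evaluate curvature. Its mean then performs an approximate Newton correction of the children's mean, which gains a factor $\delta/r$ in the bias.

Define weights $\alpha_1,\dots,\alpha_{k-1}$ and $\alpha'_0,\dots,\alpha'_{k-1}$ by the Vandermonde systems
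$$\sum_{j=1}^{k-1}\alpha_j\,j^{-l}=\mathbf 1_{l=0}\quad(0\le l\le k-2),\qquad\sum_{j=0}^{k-1}\alpha'_j\,j^{l}=\mathbf 1_{l=1}\quad(0\le l\le k-1).\tag{2}$$
Let $n_s$ be the total number of query points in step 1 below.

> **Algorithm 1.** Initialize every node $v$ at $\theta_v=\theta^0$. In each round, update all nodes simultaneously.
>
> 1. Choose points $P_i$ and weights $\kappa_i$.
>    - A leaf has the single point $\theta_v$, with weight $1$.
>    - For a node whose children hold $y_0,\dots,y_{k-1}$, set $\bar y_j=(y_1+\dots+y_j)/j$ and $\tilde y=\sum_j\alpha_j\bar y_j$. Its points are $\bar y_j$, with weights $\alpha_j$, and $y_0+j(\theta_v-\tilde y)$, with weights $\alpha'_j$.
> 2. Project the stacked vector $(P_i-\theta_v)_i$ onto the centered ball of radius $r_0$. Call the result $(w_i)_i$.
> 3. Each client averages $H/n_s$ fresh stochastic gradients at each point $\theta_v+w_i$. The server averages these over clients to obtain $\hat g_i$.
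> 4. Set $\theta_v\leftarrow\theta_v-\gamma H\sum_i\kappa_i\hat g_i$.
>
> The output $\theta^t$ is the value at the root.

A round requires one exchange with the server and $H$ gradients per client. For $s=3$ there are four chains, $n_s=8$, $\alpha=(-1,2)$ and $\alpha'=(-\frac32,2,-\frac12)$. In general $n_s=k^{O(k)}$.

**Theorem 5.1.** *Assume A1 and A2 with $s<\infty$. Let $H$ be a multiple of $n_s$, $r_0=c_sr$ and $\gamma\beta\le c_s\mu N$, with $c_s$ small enough. Then the Markov kernel of Algorithm 1 contracts $W_2$ by the factor $e^{-\gamma\mu H/4}$, and has a unique stationary law $\pi$ with finite second moment. Moreover,*
$$\mathbb E\|\theta^t-\theta^\star\|^2\le C_s\Big(e^{-\gamma\mu Ht/2}\|\theta^0-\theta^\star\|^2+\frac{\gamma\sigma^2}{\mu N}\Big),$$
$$\Big\|\int\theta\,d\pi-\theta^\star\Big\|\le\frac{C_s}{r^{s-1}}\Big(\frac{\gamma\sigma^2}{\mu N}\Big)^{s/2}.$$
*On $\mathcal P_s$, Algorithm 1 is a constant-step method with $A=C_s$.*

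The proof is in Appendix C. The algorithm spends its local gradients on minibatches instead of local steps. In the regime $\gamma HL\le1$, it retains the convergence rate that Mangold et al. (2025) proved for Scaffold. Under a bounded fourth derivative, it replaces their bias bound $O(\gamma/N+\gamma^2H+\gamma^{3/2})$ by $O((\gamma/N)^{3/2})$.

### 5.2 Analytic Objectives

Consider a Gaussian problem in any dimension, with $\sigma$ known, and set $g=\nabla f/\mu$. The idea is to estimate a smoothed value of $g^{-1}$ at zero through the change of variables formula.

Fix a real, even Schwartz function $\varphi$ whose Fourier transform $\hat\varphi$ equals $1$ on the unit ball and vanishes outside the ball of radius $2$. Fix the probability density $\rho(u)\propto(1+\|u\|)^{-d-1}$ and a resolution $h>0$.

Every occurrence of $\hat g(y)$ below denotes a fresh average over clients and samples, with law $\mathcal N(g(y),\eta^2I)$. Let $\tilde\varphi$ have Fourier transform $\hat\varphi(\xi)\exp(\eta^2\|\xi\|^2/(2h^2))$. Given a point $x$, draw $U_0,\dots,U_d$ independently from $\rho$, put $y=x+hU_0$, and define
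$$V_i=\frac{\partial_i\varphi(U_i)}{\rho(U_i)}\,\frac{\hat g(y-hU_i)-\hat g(y)}h,\qquad\Theta(x)=x+hU_0\,\frac{\tilde\varphi(\hat g(y)/h)}{\rho(U_0)}\,\det(V_1,\dots,V_d).\tag{3}$$
All $2d+1$ batches can be requested in the same round.

**Theorem 5.2.** *Consider Gaussian problems with $f\in\mathcal F_s$. Let $1/4\le\gamma HL\le1$, let $H$ be a multiple of $2d+2$, and let $\delta\le cr$. Here $c$, $C$ and $A$ depend only on $s$, $d$ and $L/\mu$.*

*(a) Split each round into $2d+2$ equal batches. Use one to update a minibatch SGD iterate $x^t$ with step $\gamma H$, and the others to compute $\theta^{t+1}=\Theta(x^t)$ with $h=\delta$. The stationary mean squared error is at most $C\delta^2$. The bias is at most $Cr(\delta/r)^s$ if $s<\infty$, and at most $Cre^{-cr/\delta}$ if $s=\infty$. On $\mathcal P_s$, this is a constant-step method.*

*(b) For $s<\infty$, some gradient method is geometric on $\mathcal P_s$ and has bias at most*
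$$Cr\left(\frac{\delta}{r\log(r/\delta)}\right)^s.$$

The proof is in Appendix D. The method in (a) needs no knowledge of $s$ or $r$.

### 5.3 The Optimal Bias

Combining the lower and upper bounds gives the following rates.

**Corollary 5.3.** *Fix a sufficiently large $A$, let $\delta/r$ be small, and assume the parameter conditions of the corresponding upper bound. The smallest worst-case bias over $\mathcal P_s$ is:*

| Methods | Smoothness | Optimal bias |
|---|---|---|
| constant-step | $s<\infty$ | $\Theta\big(r(\delta/r)^s\big)$ |
| constant-step | $s=\infty$ | $r\exp(-\Theta(r/\delta))$ |
| geometric | $s<\infty$ | $\Theta\big(r(\delta/r)^s\log^{-s}(r/\delta)\big)$ |

*The constants in the first row depend only on $s$ and $A$. In the other rows they may also depend on $L/\mu$.*

## 6 Conclusion

Scaffold's residual bias has two parts of different nature. The client-independent part can be eliminated without losing the convergence rate or the linear speed-up. The part of order $\gamma/N$ can be reduced exactly as far as the smoothness of the objective allows. No geometric gradient method reduces it to zero.

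Our analytic upper bound assumes Gaussian noise of known variance, and its constants depend on the dimension. A dimension-free version under general noise remains open. So does the question of attaining the optimal bias with local steps in the accelerated regime $\gamma HL\gg1$.

## References

- Asi, H., Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Stochastic bias-reduced gradient methods. arXiv:2106.09481, 2021.
- Bhattacharyya, A. On some analogues of the amount of information and their use in statistical estimation. *Sankhyā*, 1946.
- Blanchet, J., Glynn, P., and Pei, Y. Unbiased multilevel Monte Carlo: Stochastic optimization, steady-state simulation, quantiles, and other applications. arXiv:1904.09929, 2019.
- Dieuleveut, A., Durmus, A., and Bach, F. Bridging the gap between constant step size stochastic gradient descent and Markov chains. *Annals of Statistics*, 2020.
- Emmanouilidis, K., Vlatakis-Gkaragkounis, E.-V., and Vidal, R. Shuffling the data, stretching the step-size: Sharper bias in constant step-size SGD. arXiv:2604.10373, 2026.
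- Hirano, K. and Porter, J. Impossibility results for nondifferentiable functionals. *Econometrica*, 2012.
- Holtz, O., Nazarov, F., and Peres, Y. New coins from old, smoothly. *Constructive Approximation*, 2011.
- Karimireddy, S. P., Kale, S., Mohri, M., Reddi, S., Stich, S., and Suresh, A. T. SCAFFOLD: Stochastic controlled averaging for federated learning. *ICML*, 2020.
- Lepski, O., Nemirovski, A., and Spokoiny, V. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
- Liu, R. C. and Brown, L. D. Nonexistence of informative unbiased estimators in singular problems. *Annals of Statistics*, 1993.
- Mangold, P., Durmus, A., Dieuleveut, A., Samsonov, S., and Moulines, E. Refined analysis of federated averaging's bias and federated Richardson–Romberg extrapolation. arXiv:2412.01389, 2024.
- Mangold, P., Durmus, A., Dieuleveut, A., and Moulines, E. Scaffold with stochastic gradients: New analysis with linear speed-up. *ICML*, 2025. arXiv:2503.07594.
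- Nacu, Ş. and Peres, Y. Fast simulation of new coins from old. *Annals of Applied Probability*, 2005.
- Pinelis, I. Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*, 1994.
- Schucany, W., Gray, H., and Owen, D. On bias reduction in estimation. *Journal of the American Statistical Association*, 1971.
- Sheshukova, M., Belomestny, D., Durmus, A., Moulines, E., Naumov, A., and Samsonov, S. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. *ICLR*, 2025.
- Stefanski, L. and Carroll, R. Deconvoluting kernel density estimators. *Statistics*, 1990.
- Tang, Y.-P. and Peng, G.-J. Characterizing client-independent stationary bias for SCAFFOLD and FedAvg in federated learning. arXiv:2608.26765, 2026.

## Appendix A. Preliminaries

In all proofs we rescale $\theta$ and $f$ so that $\mu=r=1$. This leaves $\lambda$, $L/\mu$ and $\delta/r$ unchanged.

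The first lemma is the standard 2-smoothness of $L^p$ (see Pinelis, 1994).

**Lemma A.1.** *If $p\ge2$ and $\mathbb E[\zeta\mid Y]=0$, then $\|Y+\zeta\|_p^2\le\|Y\|_p^2+(p-1)\|\zeta\|_p^2$.*

*Proof.* We may assume $\|Y\|_p>0$. Let $G(u)=\mathbb E\|Y+u\zeta\|^p$. This function is convex with $G'(0)=0$, so it is positive. Hölder's inequality gives $G''\le p(p-1)G^{1-2/p}\|\zeta\|_p^2$. Hence $(G^{2/p})''\le\frac2pG^{2/p-1}G''\le2(p-1)\|\zeta\|_p^2$. Integrate twice. ∎

**Lemma A.2.** *Suppose that, on each problem, a method's kernel contracts $W_2$ by $e^{-\lambda}$, for a norm in which the output is 1-Lipschitz. Suppose that one round on $f$ and one on $\tilde f$, from the same state and with the same noise, end at most $B\gamma H\|\nabla f-\nabla\tilde f\|_\infty$ apart. Then (C2) holds with $A=16B$.*

*Proof.* Let $D=W_2(\pi_f,\pi_{\tilde f})$. Stationarity and the triangle inequality give $D\le B\gamma H\|\nabla f-\nabla\tilde f\|_\infty+e^{-\lambda}D$. Since $1-e^{-\lambda}\ge\gamma H/16$, we get $D\le16B\|\nabla f-\nabla\tilde f\|_\infty$. After $t$ rounds on $\tilde f$, the error in the mean is at most $e^{-\lambda t}D$. ∎

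**Proof of Lemma 2.3.** Let $\|X\|_\Lambda^2=\|\theta\|^2+\gamma^2H^2N^{-1}\sum_c\|\xi_c\|^2$. We use two results of Mangold et al. (2025), valid under the stated step size conditions.

- By their Lemma 4.1 and Theorem 4.2, Scaffold's kernel contracts $W_2^2$ in this norm by $(1-\gamma/4)^H\le e^{-2\lambda}$, and has a stationary law.
- By their Theorem 4.4, $\mathbb E\|X^t-X^\star\|_\Lambda^2\le e^{-2\lambda t}\|X^0-X^\star\|_\Lambda^2+C\gamma\sigma^2$. On $\mathcal P_s$ we have $X^\star=(\theta^\star,0,\dots,0)$.

Together they give Definition 2.1.

Local gradient steps are nonexpansive. Replacing $f$ by $\tilde f$ therefore moves each local endpoint by at most $\gamma H\|\nabla f-\nabla\tilde f\|_\infty$. The $\Lambda$-distance between the two new states is the root mean square of these displacements. Lemma A.2 gives (C2).

On the quadratic with solution $p$, the global iterate follows a linear recursion driven by the client-averaged noise. The control variates follow a recursion that involves neither $p$ nor $\theta$, driven by the deviations of the noise from its average. These two Gaussian inputs are independent. So $\pi_p$ is the product of $\mathcal N(p,v)$ and a law independent of $p$, where $v=\delta^2/(4(1-\gamma))\in[\delta^2/4,\delta^2]$. This gives (C1) and (C3). ∎

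## Appendix B. Proofs of the Lower Bounds

Set
$$I_t=\frac{4NHt}{\sigma^2}=\frac{32\lambda t}{\delta^2}.$$
For a standard Gaussian variable $G$ and $h\in\mathbb C$, direct integration gives
$$\mathbb E\big|e^{hG-h^2/2}\big|^2=e^{|h|^2},\qquad\mathbb E\big|e^{hG-h^2/2}\big|^4\le e^{6|h|^2}.\tag{4}$$

### B.1 Regularity – Proof of Theorem 4.1

The sample functions depend on $p$ only through independent vectors with law $\mathcal N(2p,\sigma^2I/d)$. Let $a_t(p)=\mathbb E_p\theta^t$. We write $a_t(p+\zeta)$ as the expectation under $p$ of $\theta^t$ times the Gaussian likelihood ratio. This expression is entire in $\zeta\in\mathbb C^d$. By (4) and the Cauchy–Schwarz inequality,
$$\|a_t(p+\zeta)\|\le A\exp\big(dI_t\|\zeta\|^2/2\big)\qquad(p\in U).\tag{5}$$

**(a)** Let $u_t=a_{t+1}-a_t$, and take a ball $B(p_0,2\varrho)\subset U$. For real $p\in B(p_0,\varrho)$ and a real unit vector $v$, consider the subharmonic function $z\mapsto\log\|u_t(p+zv)\|$ on the upper half of the disc $|z|\le\varrho$. On the diameter it is at most $\log(2A)-\lambda t$. By (5), on the arc it is at most $\log(2A)+C(t+1)$, with $C$ independent of $t$, $p$ and $v$.

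The harmonic measure of the arc, seen from $iy$, tends to zero as $y\downarrow0$. Hence there are $y_0>0$ and $C'$ such that
$$\|u_t(p+iyv)\|\le C'e^{-\lambda t/2}\qquad(0\le y\le y_0).$$
The points $p+iyv$ fill a complex neighborhood of $p_0$. The series $a_0+\sum_tu_t$ converges uniformly there, so its sum $m$ is analytic.

If the bias vanishes, then $m(p)=(\nabla f)^{-1}(2p)$. The Jacobian of this map is invertible, so the analytic inverse function theorem shows that $\nabla f$ is analytic.

**(b)** Let $v_i(p)$ be the mean output of method $i$ after $\lceil si/\lambda\rceil$ rounds. Then $\|v_i-\theta^\star\|_\infty\le C2^{-is}$ on $U$, and the corresponding $I_t$ is at most $Ci4^i$. By (5) and Cauchy's estimates, for each integer $J$,
$$\|v_i\|_{C^J(U)}\le C_J(i4^i)^{J/2}.$$
Fix a noninteger $q\in(1,s)$, and choose $J$ so that $q<s(1-q/J)$. The interpolation inequality $\|u\|_{C^q}\le C\|u\|_\infty^{1-q/J}\|u\|_{C^J}^{q/J}$ gives
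$$\|v_{i+1}-v_i\|_{C^q(U)}\le C\,i^{q/2}\,2^{i(q-s(1-q/J))}.$$
This is summable, so $\theta^\star\in C^q(U)$. The inverse function theorem in Hölder classes concludes the proof. ∎

### B.2 Oscillating Objectives – Proof of Theorem 4.2

**The instances.** For $\omega\ge1$, define $f_{p,\epsilon}$ by $f_{p,\epsilon}(0)=0$ and
$$f'_{p,\epsilon}(\theta)=2(\theta-p-\epsilon\cos\omega\theta).$$
We take $\epsilon=\frac14\omega^{-s}$ if $s<\infty$, and $\epsilon=\frac14e^{-\omega}$ if $s=\infty$.

Since $\epsilon\omega\le1/4$, the curvature lies in $[1,3]$. The Hölder constant of order $q$ in A1 is at most $4\epsilon\omega^q$. For finite $s$ this is at most $1$. For $s=\infty$ it is at most $e^{-\omega}\omega^{\lceil q\rceil}\le\lceil q\rceil!$. Thus $f_{p,\epsilon}$ and $f_{p,0}$ belong to $\mathcal P_s$ when $|p|\le1$.

The solution satisfies $\theta^\star-p=\epsilon\cos\omega\theta^\star$. At $p_j=j\pi/\omega$, it follows that
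$$(-1)^j\big(\theta^\star(f_{p_j,\epsilon})-p_j\big)\ge\epsilon\cos(1/4)\ge0.96\,\epsilon.\tag{6}$$

**Lemma B.1.** *Let $\psi$ be entire and real on $\mathbb R$, with $|\psi(z)|\le Ke^{I|z|^2}$ and $K\ge1$. Let $J>2\log(2K)$ be an integer, and suppose that $\omega^2\ge150IJ$. Then $(-1)^j\psi(p_j)<1/2$ for some $j\in\{0,\dots,J\}$.*

*Proof.* Otherwise $\psi(0)\ge1/2$ and $\psi$ has at least $J$ zeros in $(0,p_J)$. Jensen's formula on the disc of radius $ep_J$ gives
$$J\le\log(2K)+\frac{e^2\pi^2IJ^2}{\omega^2}<\frac J2+\frac{73J}{150}<J,$$
a contradiction. ∎

**Proof of (a).** Let $\ell=\log(A/\delta)\ge1$. For a constant $M_s\ge1$, set
$$\omega=M_s\ell/\delta,\qquad J=\lceil3\log(4A/\epsilon)\rceil,\qquad t=\lceil J/\lambda\rceil.$$
Since $\log\omega\le\log M_s+2\ell$, we have $J\le(13+6s+3s\log M_s)\ell$. Choose $M_s$ large enough that this is at most $M_s\ell/100$. Then
$$1\le I_t\le64J/\delta^2,\qquad\omega^2\ge150I_tJ,\qquad p_J\le1,\qquad Ae^{-\lambda t}\le\epsilon/4.$$

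Let $a(p)$ be the mean of $\theta^t$ on $f_{p,\epsilon}$. By (5) at $p=0$, the function $\psi(z)=(a(z)-z)/\epsilon$ satisfies the hypotheses of Lemma B.1 with $K=2A/\epsilon$ and $I=I_t$. Hence $(-1)^j(a(p_j)-p_j)<\epsilon/2$ for some $j\le J$. By (6), the bias on $f_{p_j,\epsilon}$ is at least $(0.96-0.5-0.25)\epsilon\ge\omega^{-s}/20$. ∎

**Likelihood ratios for gradient methods.** Let $x_i$ and $Y_i$ be the queries and answers in the first $t$ rounds, and put $G_i=(2x_i-Y_i)/\sigma$. On $f_{p,\epsilon'}$, the variable $G_i$ is conditionally $\mathcal N(h_i,1)$, where $h_i=2(p+\epsilon'\cos\omega x_i)/\sigma$. The likelihood ratio with respect to $f_{0,0}$ is therefore
$$\Lambda(p,\epsilon')=\prod_i e^{h_iG_i-h_i^2/2}.$$
This expression is entire in $(p,\epsilon')$. Applying (4) conditionally, one query at a time, gives under $f_{0,0}$
$$\mathbb E|\Lambda|^2\le e^{I_t(|p|+|\epsilon'|)^2},\qquad\mathbb E|\Lambda|^4\le e^{6I_t(|p|+|\epsilon'|)^2}.\tag{7}$$

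**Proof of (b).** Suppose that the bias vanishes on $\mathcal P_\infty$. We keep the method fixed and let $\omega\to\infty$. Take the least $t$ with $Ae^{-\lambda t}\le\epsilon/8$. Then $I_t=O(\omega)$, and $\epsilon\le I_t^{-1/2}$ for large $\omega$.

Let $a(p,\epsilon')$ be the mean of $\theta^t$ on $f_{p,\epsilon'}$. By (7), it is entire and bounded by $A\exp(I_t|p|^2+I_t|\epsilon'|^2)$. Define
$$\psi(z)=\frac{a(z,\epsilon)-a(z,0)}\epsilon.$$
The Schwarz lemma on the disc $|\epsilon'|\le I_t^{-1/2}$ gives $|\psi(z)|\le6A\sqrt{I_t}\,e^{I_t|z|^2}$. This bound contains no factor $1/\epsilon$, so we may take $J=O(\log\omega)$ in Lemma B.1. For large $\omega$, both $\omega^2\ge150I_tJ$ and $p_J\le1$ hold.

On the other hand, zero bias and (6) give $(-1)^j\psi(p_j)\ge0.96-0.25>1/2$ for all $j\le J$. This contradicts Lemma B.1. ∎

### B.3 Four Problems – Proof of Theorem 4.3

Let $\omega=M/\delta$, $p=\pi/\omega$ and $t=\lceil\log(32A)/\lambda\rceil$, with $\epsilon$ as in B.2. Write $I=I_t$, and note that $\delta^2I\le C_A$, a constant depending only on $A$. Take $M\ge4$ large enough that $p\sqrt I\le1$. We also have $\epsilon\le p$.

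Suppose that the bias is at most $\epsilon/8$ on the four problems $f_{q,0}$ and $f_{q,\epsilon}$, $q\in\{0,p\}$. Start the method from $\pi_q$. Let $P_q$ be the joint law of the initial state, the internal randomness and the first $t$ rounds of answers when the method runs on $f_{q,0}$. Let $Q_q$ be the same law when it runs on $f_{q,\epsilon}$. Set
$$D_q=\mathbb E_{Q_q}\theta^t-\mathbb E_{P_q}\theta^t.$$

**The two responses must differ.** Under $P_q$ the chain is stationary. By (C2), $\mathbb E_{Q_q}\theta^t$ is within $\epsilon/16$ of $m(f_{q,\epsilon})$. Then (6) gives $D_0\ge\epsilon/2$ and $D_p\le-\epsilon/2$, so that
$$D_0-D_p\ge\epsilon.\tag{8}$$

**The two responses are close.** By (C1), $\|\theta^t\|_{L^2(P_q)}\le A\delta+p+\epsilon\le2A\delta$.

Let $\Lambda_q=dQ_q/dP_q$. We apply (7) with $f_{q,0}$ as the reference problem, and then the Schwarz lemma to the $L^4$-valued map $\epsilon'\mapsto\Lambda_q-1$ on $|\epsilon'|\le I^{-1/2}$. This gives
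$$\|\Lambda_q\|_{L^4(P_q)}\le5,\qquad\|\Lambda_q-1\|_{L^4(P_q)}\le6\epsilon\sqrt I.$$
As functions of the answers, the two ratios satisfy
$$|\log(\Lambda_0/\Lambda_p)|=\Big|\frac{4p\epsilon}{\sigma^2}\sum_i\cos\omega x_i\Big|\le Ip\epsilon\le1.$$
It follows that $\|\Lambda_0-\Lambda_p\|_{L^4(P_p)}\le10Ip\epsilon$, and hence $\|\Lambda_0-1\|_{L^4(P_p)}\le16\epsilon\sqrt I$.

Put $Y=\theta^t(\Lambda_0-1)$. By Hölder's inequality, its $L^{4/3}$ norm is at most $32A\delta\epsilon\sqrt I$ under both $P_0$ and $P_p$. We have
$$D_0-D_p=\int Y\,d(P_0-P_p)+\mathbb E_{P_p}\big[\theta^t(\Lambda_0-\Lambda_p)\big].$$
Applying Hölder's inequality with respect to $|P_0-P_p|\le P_0+P_p$, we obtain
$$D_0-D_p\le CA\delta\epsilon\sqrt I\;\mathrm{TV}(P_0,P_p)^{1/4}+20A\delta Ip\epsilon.$$

From a common initial state, the answers on $f_{0,0}$ and $f_{p,0}$ have Kullback–Leibler divergence $Ip^2/2$. By (C3) and Pinsker's inequality, $\mathrm{TV}(P_0,P_p)\le Ap/\delta+p\sqrt I/2$. Since $p/\delta=\pi/M$, we conclude that $D_0-D_p\le C_AM^{-1/4}\epsilon$.

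For $M$ large, this contradicts (8). One of the four problems therefore has bias greater than $\epsilon/8$, which is the stated bound. ∎

## Appendix C. Analysis of Algorithm 1 – Proof of Theorem 5.1

Let $\tau=\gamma H$, $X=(\theta_v)_v$ and $X^\star=(\theta^\star,\dots,\theta^\star)$. One round is
$$X^+=X-\tau B(X)-\tau\mathcal E(X),\qquad B_v(X)=\sum_i\kappa_i\nabla f(\theta_v+w_i),$$
where $\mathcal E(X)$ is conditionally centered.

By (2), $\sum_i\kappa_i=1$ and $\sum_i\kappa_iP_i=\tilde y+(\theta_v-\tilde y)=\theta_v$. The projection multiplies all displacements by the same scalar, so
$$\sum_i\kappa_i=1,\qquad\sum_i\kappa_iw_i=0.\tag{9}$$

### C.1 Convergence and Variance

Consider the map $(\theta,w)\mapsto\sum_i\kappa_i\nabla f(\theta+w_i)-\nabla f(\theta)$ on the convex set where $\|w\|\le r_0$ and $\sum_i\kappa_iw_i=0$. By (9), its differential is
$$\sum_i\kappa_i\big(\nabla^2f(\theta+w_i)-\nabla^2f(\theta)\big)(d\theta+dw_i),$$
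whose norm is at most $C_sr_0$. The map $X\mapsto w$ is $C_s$-Lipschitz. For $r_0$ small enough, $B(X)-(\nabla f(\theta_v))_v$ is therefore $\frac14$-Lipschitz.

Since $\tau L\le1$, a gradient step is $(1-\tau)$-Lipschitz. Hence $X\mapsto X-\tau B(X)$ is $(1-3\tau/4)$-Lipschitz. It fixes $X^\star$.

Let $p\in\{2,s\}$. For fixed $X$ and $X'$ with shared samples, Lemma A.1 applied to the independent samples, together with A2, gives
$$\|\mathcal E(X)-\mathcal E(X')\|_p^2\le\frac{C_s\beta}{NH}\|X-X'\|^2,\qquad\|\mathcal E(X)\|_p^2\le\frac{C_s}{NH}\big(\sigma^2+\beta\|X-X^\star\|^2\big).$$
Note that $\tau^2/(NH)=\tau\gamma/N$. If $\gamma\beta\le c_sN$, a second application of Lemma A.1 yields, for random $X$ and $X'$,
$$\|X^+-X'^+\|_p^2\le(1-\tau/2)\|X-X'\|_p^2,\tag{10}$$
$$\|X^+-X^\star\|_p^2\le(1-\tau/2)\|X-X^\star\|_p^2+C_s\tau\delta^2.\tag{11}$$

Inequality (10) is the contraction, and Banach's fixed point theorem provides $\pi$. Iterating (11) gives the mean squared error bound.

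### C.2 The Jackknife Identity

**Lemma C.1.** *Let $y_1,\dots,y_{k-1}$ be i.i.d. with mean $m$. Then*
$$\Big\|\mathbb E\sum_j\alpha_j\nabla f(\bar y_j)-\nabla f(m)\Big\|\le C_s\|y_1-m\|_s^s.$$

*Proof.* Expand $\nabla f$ at $m$ to degree $k-1$. By A1, the remainder is at most $C_s\|\bar y_j-m\|^s$. The constant terms add up to $\nabla f(m)$, and the linear terms have mean zero.

For $2\le l\le k-1$, expand $\mathbb E(\bar y_j-m)^{\otimes l}$ according to the partition of the $l$ positions into groups with the same sample index. Partitions with a singleton contribute zero. A partition with $b\le l/2$ blocks contributes a tensor independent of $j$, multiplied by $j^{-l}\,j(j-1)\cdots(j-b+1)$. This factor is a linear combination of $j^{-1},\dots,j^{-(k-2)}$. By (2), its weighted sum over $j$ vanishes. ∎

### C.3 Bias

If $\delta>1$, the bias bound follows from the mean squared error bound. Assume $\delta\le1$.

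The limiting law does not depend on the initialization, so we start at $X^\star$. By (11), $\|X^t-X^\star\|_s\le C_s\delta$ for all $t$. Each subtree evolves on its own, with its own samples. The processes at the children of a node are therefore i.i.d.

For a node $v$ of height $l$, let $e_t=\theta_v^t-\theta^\star$ and $b_l=\sup_t\|\mathbb Ee_t\|$.

**Leaves.** We have $\|\nabla f(\theta_v^t)-\nabla^2f(\theta^\star)e_t\|\le\|e_t\|^2$. Thus $\|\mathbb Ee_{t+1}\|\le(1-\tau)\|\mathbb Ee_t\|+C_s\tau\delta^2$, and $b_0\le C_s\delta^2$.

**Internal nodes.** Let $w^\circ=(P_i-\theta_v)_i$. By (9) and Taylor's formula, the drifts with and without projection are both within $C_s\|w^\circ\|^2$ of $\nabla f(\theta_v)$. They coincide unless $\|w^\circ\|>r_0$. Their difference is thus at most
$$C_s\|w^\circ\|^2\,\mathbf 1_{\|w^\circ\|>r_0}\le C_s\|X-X^\star\|^s.$$

Next, Taylor's formula at $y_0$ and the second system in (2) give
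$$\Big\|\sum_j\alpha'_j\nabla f(y_0+ju)-\nabla^2f(y_0)u\Big\|\le C_s\|u\|^s.$$
Take $u=\theta_v-\tilde y$, and write $S_t=\nabla^2f(y_0^t)$. We obtain
$$B_v(X^t)=S_te_t+\sum_j\alpha_j\nabla f(\bar y_j^t)-S_t(\tilde y^t-\theta^\star)+R_t,\qquad\mathbb E\|R_t\|\le C_s\delta^s.$$

Let $\mathcal G$ be generated by all samples, at all times, of the subtree rooted at the child that holds $y_0$. The matrices $S_t$ are $\mathcal G$-measurable. The other children are independent of $\mathcal G$, and have a common mean $m_t$ with $\|m_t-\theta^\star\|\le b_{l-1}$. The noise of node $v$ is centered given $\mathcal G$.

Set $\bar e_t=\mathbb E[e_t\mid\mathcal G]$. Using Lemma C.1 and $\mathbb E\tilde y^t=m_t$, we get
$$\bar e_{t+1}=(I-\tau S_t)\bar e_t-\tau\big(\nabla f(m_t)-S_t(m_t-\theta^\star)\big)-\tau R'_t,\qquad\mathbb E\|R'_t\|\le C_s\delta^s.$$
The Hessian is 2-Lipschitz, so
$$\mathbb E\|\nabla f(m_t)-S_t(m_t-\theta^\star)\|\le2\big(\mathbb E\|y_0^t-\theta^\star\|+b_{l-1}\big)b_{l-1}\le C_s\delta\,b_{l-1}.$$
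Since $\|I-\tau S_t\|\le1-\tau$ and $\bar e_0=0$, summing the geometric series gives
$$b_l\le\sup_t\mathbb E\|\bar e_t\|\le C_s(\delta\,b_{l-1}+\delta^s).$$

By induction, $b_l\le C_s\delta^{\min(l+2,s)}$. The root has height $k-2$, so its mean is within $C_s\delta^s$ of $\theta^\star$ at all times. Letting $t\to\infty$ proves the bias bound.

### C.4 Conditions (C1)–(C3)

Replacing $f$ by $\tilde f$ changes $B$ by at most $C_s\|\nabla f-\nabla\tilde f\|_\infty$. Lemma A.2 and (10) give (C2).

On the quadratic with solution $p$, identity (9) gives $B_v=2(\theta_v-p)$. The nodes are then independent Gaussian autoregressions with mean $p$ and stationary variances between $c_s\delta^2$ and $C_s\delta^2$. This gives (C1) and (C3). ∎

## Appendix D. Analysis of the Kernel Estimator – Proof of Theorem 5.2

In this appendix, constants depend on $s$, $d$ and $L$. Let $\varphi_h=h^{-d}\varphi(\cdot/h)$. Set $E(h)=h^s$ for finite $s$, and $E(h)=e^{-c/h}$ for $s=\infty$. The map $g$ is a diffeomorphism of $\mathbb R^d$, with $\det Dg\ge1$ and $\|g(y)\|\ge\|y-\theta^\star\|$.

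### D.1 Approximation Error

**Lemma D.1.** *For $h\le1$,*
$$\|g^{-1}*\varphi_h-g^{-1}\|_\infty\le CE(h),\qquad\|Dg*\varphi_h-Dg\|_\infty\le CE(h)/h.$$

*Proof.* Let $s<\infty$. Differentiating $Dg^{-1}=(Dg\circ g^{-1})^{-1}$ shows that $g^{-1}$ has a bounded Hölder seminorm of order $s$. By A1, $Dg$ has one of order $s-1$. The kernel $\varphi$ has integral one and all its other moments vanish. Taylor's formula gives both bounds.

Let $s=\infty$. Around each real $x$, the map $g$ extends holomorphically to a complex ball of fixed radius $c$, on which $\|Dg-Dg(x)\|\le1/2$. Since $\|Dg(x)^{-1}\|\le1$, the inverse function theorem extends $g^{-1}$ to the complex ball of radius $c/2$ around $g(x)$, with values in the first ball. By Cauchy's estimates, both $u=g^{-1}$ and $u=Dg$ satisfy $\|D^ju\|_\infty\le C^jj!$ for $j\ge1$.

Let $\chi=\varphi-\varphi_{1/2}$, whose Fourier transform is supported in $1\le\|\xi\|\le4$. For $n\ge1$, write $\chi=(-\Delta)^n\chi^{[n]}$, where $\chi^{[n]}$ has Fourier transform $\|\xi\|^{-2n}\hat\chi$. Bounding $d+1$ derivatives of this transform gives $\|\chi^{[n]}\|_{L^1}\le Cn^{d+1}$. Integration by parts then yields
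$$\|u*\chi_h\|_\infty\le h^{2n}\|\Delta^nu\|_\infty\|\chi^{[n]}\|_{L^1}\le(C'nh)^{2n}.$$
For small $h$, the choice $n=\lfloor1/(eC'h)\rfloor$ bounds this by $Ce^{-c/h}$. For the remaining $h\le1$, the same bound holds because $u$ is Lipschitz and $\int\chi=0$. We conclude by summing $u*\varphi_h-u=\sum_{j\ge0}u*\chi_{2^{-j}h}$. ∎

### D.2 Mean and Variance

**Lemma D.2.** *For $h\le1$, there are a vector $b_0$ and a scalar $b_1$, independent of $x$, such that*
$$\mathbb E\Theta(x)-\theta^\star=b_0+b_1(x-\theta^\star),\qquad\|b_0\|\le CE(h),\quad|b_1|\le CE(h)/h.$$
*Moreover,*
$$\mathbb E\|\Theta(x)-x\|^2\le Ch^2e^{C\eta^2/h^2}\big(1+\|x-\theta^\star\|/h\big)^{d+3}.$$

*Proof.* **Second moment.** Given $y$, the factors $\tilde\varphi(\hat g(y)/h),V_1,\dots,V_d$ are independent. Since $g$ is Lipschitz and $\varphi$ is Schwartz, $\mathbb E[\|V_i\|^2\mid y]\le C(1+\eta^2/h^2)$. Hadamard's inequality then bounds the second moment of the determinant by $Ce^{C\eta^2/h^2}$.

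The Fourier transform of $\tilde\varphi$ is smooth with fixed compact support, so $|\tilde\varphi(v)|\le Ce^{C\eta^2/h^2}(1+\|v\|)^{-d-3}$. Put $u_\star=(\theta^\star-x)/h$. We have $\|g(x+hu)\|/h\ge\|u-u_\star\|$. Using $1+\|v\|\le(1+\|v+w\|)(1+\|w\|)$ and Gaussian moments, we obtain
$$\mathbb E\|\Theta(x)-x\|^2\le Ch^2e^{C\eta^2/h^2}\int\frac{(1+\|u\|)^{d+3}}{(1+\|u-u_\star\|)^{2d+6}}\,du.$$
The integral is at most $C(1+\|u_\star\|)^{d+3}$.

**Mean.** The definition of $\tilde\varphi$ gives $\mathbb E[\tilde\varphi(\hat g(y)/h)\mid y]=\varphi(g(y)/h)$. Integration by parts gives $\mathbb E[V_i\mid y]=(\partial_ig*\varphi_h)(y)$. Let $J=\det Dg$ and $J_h=\det(Dg*\varphi_h)$. The determinant is multilinear in its independent columns, so
$$\mathbb E\Theta(x)=x+\int(y-x)\,\varphi_h(g(y))\,J_h(y)\,dy.$$
With $J$ in place of $J_h$, the change of variables $v=g(y)$ turns the right-hand side into $(g^{-1}*\varphi_h)(0)$. Since $g^{-1}(0)=\theta^\star$,
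$$\mathbb E\Theta(x)-\theta^\star=(g^{-1}*\varphi_h-g^{-1})(0)+\int(y-x)\,\varphi_h(g(y))\,(J_h-J)(y)\,dy.$$

Lemma D.1 bounds the first term by $CE(h)$ and gives $\|J_h-J\|_\infty\le CE(h)/h$. The same change of variables gives
$$\int|\varphi_h(g(y))|\,\big(1+\|y-\theta^\star\|/h\big)\,dy\le C.$$
Writing $y-x=(y-\theta^\star)-(x-\theta^\star)$ yields $b_0$ and $b_1$ with the stated bounds. ∎

### D.3 Conclusion of the Proof

The chain $x^t$ is a leaf of Algorithm 1 with Gaussian noise. The arguments of Appendix C apply with any fixed moment, and give
$$\|x^t-\theta^\star\|_{d+3}\le e^{-2\lambda t}\|x^0-\theta^\star\|+C\delta,\qquad\|\mathbb Ex^t-\theta^\star\|\le e^{-2\lambda t}\|x^0-\theta^\star\|+C\delta^2.\tag{12}$$

**(a)** The state is $(x^t,\theta^t)$, and its stationary law is induced by that of $x^t$. Since $\gamma HL\ge1/4$, we have $\eta\le C\delta=Ch$. Lemma D.2 and (12) give the bounds on the bias and the mean squared error, and hence (C1).

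The mean output is an affine function of $\mathbb Ex^{t-1}$ with bounded slope. So (C2) follows from Lemma A.2 applied to $x^t$.

The state is computed from $x^{t-1}$, one round of answers and independent randomness. On quadratics, the stationary law of $x^{t-1}$ is Gaussian with mean $p$ and variance at least $c\delta^2$. Pinsker's inequality gives
$$\mathrm{TV}(\pi_p,\pi_{p'})\le\big(C/\delta+\sqrt{I_1}/2\big)|p-p'|\le C|p-p'|/\delta,$$
which is (C3).

**(b)** Let $\ell=\log(1/\delta)$, $T=\lceil3\ell/(4\lambda)\rceil$ and $T'=\lceil\ell/(4\lambda)\rceil$. Starting from zero, output $x^t$ for $T$ rounds. During the next $T'$ rounds, output $x^T$ and collect the batches for (3), so that $\eta^2\le C\delta^2/\ell$. From then on, output the single value $\Theta(x^T)$, computed with $h=\delta/(c_0\ell)$.

By Lemma D.2 and (12), for $\delta$ small enough,
$$\mathbb E\|\Theta(x^T)-x^T\|^2\le Ch^2\,\delta^{-Cc_0^2}\,(1+\ell)^{d+3}.$$
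This is bounded if $c_0$ is a small enough constant.

Also $\|\mathbb Ex^T-\theta^\star\|\le C\delta^{3/2}\le Ch$. The limit $m=\mathbb E\Theta(x^T)$ therefore satisfies $\|m-\theta^\star\|\le Ch^s\le C(\delta/\ell)^s$.

Finally, for $t\le T+T'$ we have $\lambda t\le\ell+1$, and so
$$\|\mathbb E\theta^t-m\|\le Ce^{-2\lambda t}+C\delta\le Ce^{-\lambda t}.$$
For larger $t$ the left-hand side is zero. The method is thus geometric. ∎
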